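# How Accurate Can Geo-Cuts Be, or Second-Order Global Optimization of Finsler Area and Flux

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov and Boykov characterized the metrics that cuts on regular 2D grids can approximate. They left higher dimensions open and gave no error bounds for the computed surfaces. Here we show that one minimum cut computes globally minimal hypersurfaces with almost second-order accuracy in energy. The result holds on the torus of any dimension $d\ge2$, for every smooth elliptic Finsler metric combined with a Lipschitz regional or flux term. The metric may be inhomogeneous and non-symmetric.

For pixel size $h\le 1/n$, our graph has $n^{1+o(1)}$ nodes and edges per pixel, its edges span $n^{o(1)}$ pixels, and its energy error is $n^{o(1)}(n^{-2}+h^2)$. Accuracy $\varepsilon$ thus takes $\varepsilon^{-(d+1)/2-o(1)}$ edges in total, fewer than the number of pixels in a grid of spacing $\varepsilon$. We also prove that the metrication error $n^{-2+o(1)}$ is optimal among periodic graphs of this size and range, whatever auxiliary nodes they use.

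## 1. Introduction and Motivation

Geo-cuts [4, 13] replace the area of a hypersurface by the cost of a cut, so that max-flow algorithms can minimize it globally. The method is useful to the extent that a graph of moderate size has a minimum close to the continuous one. There are two obstacles.

The first concerns the class of metrics. In 2D, regular grids approximate every convex symmetric metric plus flux, and [13] conjectured the same for 3D. However, the symmetric part of a regular cut metric is a positive combination of functions $|y\cdot\nu|$. Its limits are support functions of zonoids [5], and for $d\ge3$ these do not include all norms.

The second concerns accuracy. On a regular grid with $m$ edges per pixel, the metrication error for Euclidean area is at least of order $m^{-(d+2)/(2d-2)}$ [3]. Reducing it requires longer edges, and then the pixels must be refined to keep those edges short.

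**Geo-cuts in one more dimension:** We remove the first obstacle and reach the best possible metrication rate by placing a column of nodes over every pixel. A cut of the resulting $(d+1)$-dimensional grid encodes a sub-pixel distance to the surface. The grid implements a Crofton-type area plus the flux of a vertical field, the two ingredients of [13]. We show that these ingredients in dimension $d+1$ produce every smooth elliptic metric in dimension $d$.

**Summary of contributions:** Theorem 2.1 gives a graph with short edges whose minimum cut has energy error $n^{o(1)}(n^{-2}+h^2)$, for smooth elliptic metrics and Lipschitz data. It assumes no regularity or uniqueness of the minimizer or of the optimal flow. In 3D, accuracy $\varepsilon$ costs $\varepsilon^{-2-o(1)}$ edges.

Theorem 2.2 gives a matching lower bound for periodic graphs. Together, the two theorems determine, up to a factor $\varepsilon^{-o(1)}$, how many nodes a periodic graph needs for metrication error $\varepsilon$ and edge length $\rho\le\sqrt\varepsilon$. The answer is $\varepsilon^{-1/2}\rho^{-d}$.

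The results are asymptotic. The constants are large, and we make no claim about practical running times.

**Related work:** Continuous limits of discrete perimeters were identified in [7]. Periodic weights of growing period can approximate general norms [6], and every fixed periodic graph has a crystalline cut metric given by a cell formula [8]. The cell complexes of [12] also approximate general functionals. These are convergence and characterization results, which do not give the rate proved here. For convex discretizations of total variation, the standard energy error is first order when the dual solution is Lipschitz, and worse otherwise [9, 1].

We borrow several ideas. Our energy is a lattice version of a Modica–Mortola phase field [15]. Its graph uses the columns of Ishikawa [11]; see [16] for their continuous counterpart. Mollification of dual fields is used in [9]. The folding step in Lemma 5.1 follows the idea of Zadeh's networks [17] and of the reflections in [2]. What is new here is a lattice phase field with negligible anisotropy for an arbitrary elliptic metric, its second-order analysis, and its realization at optimal size.

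**Organization of the paper:** Section 2 states the results. Section 3 defines the discrete energy, and Section 4 compares it with area. Section 5 builds the graph. Section 6 proves optimality, and Section 7 lists consequences.

## 2. Theoretical Framework

We work on the torus $\mathbb R^d/\mathbb Z^d$, $d\ge2$. An *elliptic metric* is a function $\varphi(x,\nu)$ that is positive and $C^\infty$ for $\nu\ne0$, is positively homogeneous of degree one in $\nu$, and has $\nabla^2_\nu\varphi$ positive definite on $\nu^\perp$. For a set $S$ with inner normal $\nu$, put

$$F(S)=\int_{\partial S}\varphi(x,\nu),\qquad G(S)=F(S)+\int_S g .$$

The flux of a field $\mathbf v$ is the case $g=\operatorname{div}\mathbf v$. Both functionals extend to functions $u$ with values in $[0,1]$ by $F(u)=\int\varphi(x,Du)$. The coarea formula gives $G(u)=\int_0^1G(\{u>t\})\,dt$. So the extension has the same minimum, and a near-optimal $u$ has near-optimal level sets. We use standard facts on sets of finite perimeter from [14].

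A graph has n-links with weights in $(0,\infty]$, and each of its nodes belongs to a pixel. We allow signed t-links and an additive constant in the cost. This changes the usual cut capacity only by a known constant.

**Theorem 2.1.** *Let $\varphi$ be an elliptic metric, and let $\eta,g_0>0$. There are $C$ and $n_0$ such that, for all integers $1/h\ge n\ge n_0$, there is a graph over the pixel grid of spacing $h$ with the following properties.*

1. *It has at most $n^{1+\eta}$ nodes and edges per pixel. Each n-link joins pixels at distance at most $n^\eta h$.*
2. *The data $g$ enter only through the t-links, which are affine in $g$. Each cut of finite cost determines, by an explicit local averaging, a function $u$ with values in $[0,1]$.*
3. *Suppose $|g|\le g_0$ and $\operatorname{Lip}g\le\Lambda$. For every minimum cut, both its cost and $G(u)$ differ from $\min G$ by at most*
$$Cn^{\eta}\big(n^{-2}+(1+\Lambda)h^2\big).$$

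For the lower bound, consider a *periodic graph* with $N$ nodes per pixel and range $r\ge1$. It has finitely many edge types $e$, each joining node $i_e$ of pixel $x\in\mathbb Z^d$ to node $j_e$ of pixel $x+y_e$, with $|y_e|\le r$ and weight $c_e$. Its t-links $b_i$ satisfy $\sum_i b_i=0$, so that the two constant labelings cost the same. Its *cut metric* is

$$\varphi_{\mathcal G}(\nu)=\inf_{\pi\in\mathbb R^N}\ \sum_e c_e\,(y_e\cdot\nu+\pi_{j_e}-\pi_{i_e})^+ +\sum_i b_i\pi_i. \tag{1}$$

For $N=1$ this is the cut metric of [13]. In general it is the cell formula of [8, Proposition 2.6], with t-links included. The *metrication error* is $\max_{|\nu|=1}|\varphi_{\mathcal G}(\nu)-\varphi(\nu)|$.

**Theorem 2.2.** *Let $\varphi$ be an elliptic metric independent of $x$.*

1. *Every periodic graph has metrication error at least $c(Nr)^{-2}$, where $c=c(\varphi)>0$.*
2. *For $g=0$, the graphs of Theorem 2.1 can be taken periodic, with metrication error at most $Cn^{-2+\eta}$.*

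Suppose a periodic graph has error $\varepsilon$ and edge length $rh\le\rho$. By part 1, its number of nodes in the unit cube is

$$Nh^{-d}\ge Nr\rho^{-d}\ge c'\varepsilon^{-1/2}\rho^{-d}.$$

By part 2, this is attained up to a factor $\varepsilon^{-o(1)}$ whenever $\rho\le\sqrt\varepsilon$.

## 3. Preliminaries

### 3.1 From Metric to Ridge Functions

A general metric is not a positive sum of functions of one linear form. We show that it is the envelope of such a sum. Below, $de$ is the normalized measure on the unit sphere.

**Lemma 3.1.** *There are a constant $\mu>0$, an elliptic metric $\beta$, and a smooth function $M(x,e,t)$ with $M=\partial_tM=0$ at $t=0$ and $\partial_t^2M>0$, such that*

$$f(x,\xi)=1+\tfrac\mu2|\xi|^2+\int M(x,e,e\cdot\xi)\,de$$

*satisfies $f\ge\varphi$, with equality on $\Sigma_x=\{\xi:\beta(x,\xi)=1\}$.*

*Proof.* For small $\mu$, the function $\beta=\frac12\big(\varphi+\sqrt{\varphi^2-4\mu|\nu|^2}\big)$ is an elliptic metric. On $\Sigma_x$ we have $\varphi=1+\mu|\xi|^2$ and $\mu|\xi|^2<1$.

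Let $w(x,e)$ be the support function of $\Sigma_x$. For a smooth positive function $A$, define

$$\psi_\lambda(t)=\frac{e^{\lambda(t-1)}-e^{-\lambda}(1+\lambda t)}{\lambda},\qquad 
\Psi(x,\xi)=\lambda^{\frac{d-1}2}\int\psi_\lambda\Big(\frac{e\cdot\xi}{w(x,e)}\Big)A(x,e)\,de .$$

For $\xi\in\Sigma_x$, the function $e\mapsto e\cdot\xi/w(x,e)$ has a unique maximum, equal to $1$, at the outer normal $e(\xi)$. This maximum is nondegenerate because $\Sigma_x$ has positive curvature. Apply Laplace's method, using the Morse lemma with parameters. As $\lambda\to\infty$ we get

$$\Psi\to0,\qquad \xi\cdot\nabla\Psi\to J(x,\xi)A(x,e(\xi))$$

in $C^\infty(\Sigma_x)$, uniformly in $x$. Here $J$ is smooth, positive and independent of $A$. The Gauss map is a diffeomorphism, so we can choose $A$ to make the second limit equal to $1-\mu|\xi|^2$.

Next choose a smooth function $\Psi_1$, supported in $\frac12<\beta<2$, such that on $\Sigma_x$

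$$\Psi_1=-\Psi,\qquad \xi\cdot\nabla\Psi_1=1-\mu|\xi|^2-\xi\cdot\nabla\Psi .$$

For this, extend the data affinely along rays and apply a fixed cutoff. Then $\Psi_1\to0$ in $C^{d+3}$ as a function of $\xi$, uniformly in $x$.

Fourier inversion in polar coordinates gives $\Psi_1=\int M_1(x,e,e\cdot\xi)\,de$, with $M_1$ smooth and $|\partial_t^2M_1|\le C\|\Psi_1\|_{C^{d+3}}$. Since $\Psi_1$ vanishes near $0$, we may subtract from $M_1$ its affine Taylor part at $t=0$. Put

$$M=\tfrac{\mu d}2t^2+\lambda^{\frac{d-1}2}A\,\psi_\lambda(t/w)+M_1 .$$

For large $\lambda$ we have $\partial_t^2M>0$, and $f=1+\mu|\xi|^2+\Psi+\Psi_1$. On $\Sigma_x$ this gives $f=\varphi$ and $\xi\cdot\nabla f=\varphi$. On each ray from the origin, $f$ is therefore a convex function tangent to the linear function $\varphi$. Hence $f\ge\varphi$. ∎

For Euclidean area one can simply take $f=1+|\xi|^2/4$ and $M=0$. Our construction then joins only columns over nearest-neighbor pixels.

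Let $f^*(x,z)$ be the Legendre transform of $f$ in $\xi$. It is smooth, it is uniformly convex on bounded sets, and $f^*(x,0)=-1$. Fix $R$ such that the ball of radius $R-1$ contains every $\Sigma_x$, and every $\nabla_zf^*(x,z)$ with $|z|\le\max|\nabla_\nu\varphi|$.

### 3.2 Edge Weights in One More Dimension

From now on we rescale so that pixels have unit spacing. Thus $\varphi(x,\cdot)$ stands for $\varphi(hx,\cdot)$, $g(x)$ stands for $hg(hx)$, and energies are multiplied by $h^{1-d}$. Each $x$-derivative of the metric contributes a factor $h$, and

$$|g|\le g_0h,\qquad \operatorname{Lip}g\le\Lambda h^2 .$$

For a small $\alpha>0$, chosen in Section 5, put

$$Q=\lceil n^\alpha\rceil,\quad K=\lceil2/\alpha\rceil,\quad L=Q^2,\quad H=Q^3,\quad\sigma=Q^{c_0}.$$

The exponent $c_0\ge4$ depends only on $d$ and is fixed in the proof of Theorem 4.1. We take $\alpha$ small enough that $\sigma\le\sqrt n$, and we take $n$ large. Note that $Q^{-K}\le n^{-2}$.

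Constants $C$ and $c$, and those in $O(\cdot)$, may depend on $\varphi,g_0,\alpha$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le CQ^{c_1}Y$ with an exponent $c_1$ **depending only on $d$**.

**Neighborhood system.** Take a smooth $\chi\ge0$ supported in $(1,2)$ with $\int_{\mathbb R^d}\chi(|y|)\,dy=1$. The neighborhood system consists of the unit vectors $e_1,\dots,e_d$, with $m_{e_i}=\mu$, and of the vectors $y\in\mathbb Z^d$ with $\chi(|y|/Q)>0$, with

$$m_y(x,p)=Q^{-d}\chi(|y|/Q)\,|y|^{-2}\,\partial_t^2M\big(x,\,y/|y|,\,p/|y|\big).$$

We use only $|p|\le R|y|$, and set $m_y=0$ otherwise. Then $\sum_y\int(|y|+|p|)\,m_y\,dp=O(1)$. Define

$$f_Q(x,\xi)=1+\sum_y\int m_y(x,p)\big(\operatorname{sgn}(p)(y\cdot\xi-p)\big)^+dp .$$

For $|\xi|\le R$ the integral equals $\int_0^{y\cdot\xi}(y\cdot\xi-p)m_y\,dp$. The sum over the long vectors is then a Riemann sum, with mesh $1/Q$, of a smooth compactly supported function. By Poisson summation, $f_Q$ and $\nabla_\xi f_Q$ differ from $f$ and $\nabla_\xi f$ by $O(Q^{-K})$. In particular,

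$$\sum_y y\int_0^{y\cdot\xi}\!m_y\,dp=\nabla f+O(Q^{-K}),\qquad 
1-\sum_y\int_0^{y\cdot\xi}\!p\,m_y\,dp=f-\xi\cdot\nabla f+O(Q^{-K}). \tag{2}$$

**Weights.** The extra coordinate is $s\in\mathbb R$. Let $\Omega(s)=(1+e^{-s/L})^{-1}$ and $\omega=\Omega'$. The function $\omega$ is even and satisfies $|\omega^{(j)}|\le C_jL^{-j}\omega$. Also $\int_I\omega\le4L\max_I\omega$ for every interval $I$.

An edge with midpoint $(x,s)$ and direction $(y,p)$ receives the weight density

$$\kappa_y(x,s,p)=\sum_{j<K}\beta_j\,(y\cdot\nabla_x+p\,\partial_s)^j\big[m_y(x,p)\,\omega(s)\big],$$

where the numbers $\beta_j$ are the Taylor coefficients of $(t/2)/\sinh(t/2)$. Each application of the differential operator gains a factor $O(1/Q)$. Hence $\kappa_y=(1+O(1/Q))\,m_y\omega\ge0$. The coefficients invert averaging along the edge, so Taylor's formula gives

$$\int_{-1/2}^{1/2}\kappa_y(x+ty,s+tp,p)\,dt=m_y(x,p)\,\omega(s)+O(Q^{-K})\,m_y\omega . \tag{3}$$

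The same estimate holds after differentiating both sides in $s$. Relative to $m_y\omega$, each derivative of $\kappa_y$ in $x$, $s$ or $p$ (within $|p|\le R|y|$) contributes a factor $O(h)$, $O(1/L)$ or $O(1)$, respectively.

**Energy.** Give each pixel a label $v_x\in[-\infty,\infty]$. The part $s<v_x$ of its column is regarded as object. For pixels $x$ and $x+y$ with labels $a$ and $b$, put $\bar x=x+y/2$ and

$$\Delta=\mathbf 1[s+\tfrac p2<b]-\mathbf 1[s-\tfrac p2<a],\qquad 
V_{x,y}(a,b)=\iint\kappa_y(\bar x,s,p)\,(\operatorname{sgn}(p)\Delta)^+\,ds\,dp .$$

The discrete area is

$$E(v)=\sum_x\omega(v_x)+\sum_{x,y}V_{x,y}(v_x,v_{x+y}).$$

The second sum is a directed cut cost. The first is the flux of a vertical field of strength $\omega$.

### 3.3 Smoothing and Calibrations

Let $k_0$ be the probability density proportional to $\exp(-\sqrt{1+|x/\sigma|^2})$, and let $k=\mathbf 1_{[-1/2,1/2]^d}*k_0$. Then:

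- $|\nabla^jk|\le C_j\sigma^{-j}k$;
- $k(x')\le Ck(x)$ whenever $|x-x'|\le\sigma$;
- the integer translates of $k$ sum to $1$.

Extend labelings periodically and define

$$u_v=\sum_{x\in\mathbb Z^d}k(\cdot-x)\,\Omega(v_x),\qquad g_x=(k*g)(x).$$

Then $0\le u_v\le1$. Summing over the pixels of the torus, we have exactly

$$\int g\,u_v=\sum_xg_x\Omega(v_x). \tag{4}$$

For any even probability kernel $k'$ with second moment $O(\sigma^2)$,

$$\Big|\int g\,(k'*u-u)\Big|\le C\sigma^2\Lambda h^2\int|Du| . \tag{5}$$

Indeed, the integral on the left equals $-\frac12\iint k'(w)\,(g(x+w)-g(x))(u(x+w)-u(x))\,dx\,dw$.

The next lemma says that a mollified calibration can vary only where it has slack.

**Lemma 3.2.** *Given a smooth function $u$, let $z_0=\nabla_\nu\varphi(x,\nabla u)$, with $z_0=0$ where $\nabla u=0$. For a suitable constant $C_1$, define*

$$z=(1-C_1\sigma^2h^2)\,k*z_0,\qquad\xi=\nabla_zf^*(x,z),\qquad\gamma=f(x,\xi)-\xi\cdot z .$$

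*Then there is a function $\tau$ with $\sigma h\le\tau\le C$ such that*

$$\gamma\ge c\tau^2,\qquad|\nabla z|+|\nabla\xi|\le C\tau/\sigma,\qquad|\nabla^jz|+|\nabla^j\xi|\le C_j\sigma^{-j},$$

*and $\tau(x')\le C\tau(x)$ whenever $|x-x'|\le\sigma$.*

*Proof.* Put $z_1=k*z_0$, and define

$$W(x)=\int k(x'-x)\,|z_0(x')-z_1(x)|^2dx',\qquad\tau^2=W+\sigma^2h^2 .$$

The value $z_1(x)$ minimizes this integral among all constants. So the comparability of $k$ at nearby points implies that of $\tau$. Since $\int\nabla k=0$, Cauchy–Schwarz gives $|\nabla z_1|\le C\sqrt W/\sigma$. The other derivative bounds follow from those for $k$ and the chain rule.

Since $z_0\cdot\xi'\le\varphi(x',\xi')\le f(x',\xi')$ for all $\xi'$, we have $f^*(x',z_0(x'))\le0$. Expand this expression about $(x,z_1(x))$ and integrate against $k(x'-x)$. The linear terms vanish. Uniform convexity in $z$ and Young's inequality give

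$$0\ge f^*(x,z_1)+cW-C\sigma^2h^2 .$$

Now use convexity and $f^*(x,0)=-1$. For $C_1=C+1$ we obtain $\gamma=-f^*(x,z)\ge\frac c2W+\sigma^2h^2$. ∎

Note that $z=\nabla_\xi f(x,\xi)$ and $|\xi|\le R-1$.

## 4. Comparison of Discrete and Continuous Area

The first theorem shows that no labeling, however irregular, is noticeably cheaper than the surface it encodes.

**Theorem 4.1.** *Every labeling $v$ satisfies*

$$F(u_v)\le\big(1+\tilde O(Q^{-K}+h^2)\big)E(v).$$

*Proof.* By continuity we may assume that all labels are finite. Take $z,\xi,\gamma,\tau$ from Lemma 3.2 with $u=u_v$. Since $k$ is even,

$$-\sum_x\Omega(v_x)\operatorname{div}z(x)=(1-C_1\sigma^2h^2)\int z_0\cdot\nabla u_v=(1-C_1\sigma^2h^2)F(u_v). \tag{6}$$

**Step 1: an exact decomposition.** Write $P(x)=y\cdot\xi(x)$. For any number $\Delta$ and almost every $p$,

$$(\operatorname{sgn}(p)\Delta)^+=\big(\mathbf 1[0<p<P]-\mathbf 1[P<p<0]\big)\Delta+(\operatorname{sgn}(p-P)\Delta)^+ .$$

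Apply this with $P=P(\bar x)$, and define

$$\Pi_y(x,s,t)=\int_0^{P(x)}\int_{-\infty}^{s+tp}\kappa_y(x,s',p)\,ds'\,dp .$$

We obtain

$$V_{x,y}(a,b)=\Pi_y(\bar x,b,-\tfrac12)-\Pi_y(\bar x,a,\tfrac12)+D_{x,y}, \tag{7}$$

where $D_{x,y}=\iint\kappa_y\,(\operatorname{sgn}(p-P)\Delta)^+\,ds\,dp\ge0$. Let $D=\sum D_{x,y}$. Collecting terms by pixels gives

$$E(v)=D+\sum_x\gamma(x)\omega(v_x)-\sum_x\Omega(v_x)\operatorname{div}z(x)+\sum_xY(x,v_x), \tag{8}$$

with

$$Y(x,s)=(1-\gamma)\omega+\Omega\operatorname{div}z-\sum_y\Big[\Pi_y(x+ty,s,t)\Big]_{t=-1/2}^{t=1/2}.$$

We will show that the last sum in (8) is absorbed by the first two terms, up to $\tilde O(Q^{-K})E(v)$.

**Step 2: what $D$ controls.** Call $t=|b-a-P(\bar x)|$ the *mismatch* of a unit edge $y=e_i$. The integrand of $D_{x,y}$ equals $\kappa_y$ on a triangle. In this triangle, $s$ runs between $a+P/2$ and $b-P/2$. The variable $p$ lies on one side of $P$, within twice the distance from $s$ to these endpoints. For $|p-P|\le1$ we have $\kappa_y\ge c\omega$. Therefore

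$$D_{x,y}\ge c\,\omega(s^*)\min(t,1)^2 \tag{9}$$

for every $s^*$ within distance $O(1)$ of the interval between $a$ and $b$.

Consider the cube $x+\{0,\dots,K\}^d$. Let $t_x$ be the largest mismatch of its unit edges, and let $\theta_x=\min(t_x,1)$. Let $\omega_x^*=\omega(s^*)$ be the maximum of $\omega$ between the smallest and the largest label in the cube.

If $t_x\le1$, all labels in the cube differ by $O(1)$. Then $\omega_x^*\le C\omega(v_x)$, and (9) applies to the worst edge. If $t_x>1$, start at a unit edge whose labels enclose $s^*$, and walk to the first edge with mismatch above $1$. The labels change by $O(1)$ on the way, so (9) applies to that edge.

In both cases, $\omega^*_x\theta_x^2$ is at most $C$ times the sum of the terms $D_{x',e_i}$ in the cube. Using $\gamma\ge c\tau^2$ and $\tau\le C$, we get

$$\sum_x\omega_x^*\big(\theta_x^2+\tau(x)^2\big)\le C\Big(D+\sum_x\gamma(x)\omega(v_x)\Big). \tag{10}$$

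The same argument with $\xi\equiv0$, for which $D_{x,y}=V_{x,y}$, gives

$$\sum_x\omega_x^*\le CE(v). \tag{11}$$

Call a quantity *negligible* if it is $\tilde O\big(\sum_x\omega_x^*\,[\,\sigma^{-1}\tau(\theta_x+\tau)+Q^{-K}\,]\big)$. In Steps 3 and 4, the exponents hidden in $\lesssim$ do not depend on $c_0$.

**Step 3: the integral of $Y$ is negligible.** Write the bracket in $Y$ as the integral of its $t$-derivative. This gives $Y=-\operatorname{div}_x\mathbf J+\Theta$, where

$$\mathbf J=\sum_yy\int\Pi_y(x+ty,s,t)\,dt-z\Omega,\qquad
\Theta=(1-\gamma)\omega-\sum_y\int\!\!\int_0^{P(x+ty)}\!p\,\kappa_y\,dp\,dt .$$

Here and below, $t$ ranges over $[-\frac12,\frac12]$ and $\kappa_y$ is evaluated at $(x+ty,s+tp,p)$. Split the $p$-integrals at $P(x)$. By (2) and (3), the parts up to $P(x)$ cancel the terms containing $z$ and $\gamma$. What remains is

$$\partial_s\mathbf J=\mathbf J_1+\tilde O(Q^{-K})\omega,\qquad\Theta=\Theta_1+\tilde O(Q^{-K})\omega,$$

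$$(\mathbf J_1,\Theta_1)=\sum_y\int\!\!\int_{P(x)}^{P(x+ty)}(y,-p)\,\kappa_y\,dp\,dt .$$

These estimates can also be differentiated in $s$. The $p$-interval has length $\tilde O(\tau/\sigma)$, and on it $y\cdot\xi(x)-p=\tilde O(\tau/\sigma)$. Hence

$$|\mathbf J_1|+|\partial_s\Theta_1|\lesssim\frac\tau\sigma\,\omega,\qquad|\mathbf J_1\cdot\xi+\Theta_1|\lesssim\frac{\tau^2}{\sigma^2}\,\omega . \tag{12}$$

Let $\tilde v$ be the multilinear interpolant of $v$. Integration by parts on the torus gives

$$\int Y(x,\tilde v)\,dx=\int\partial_s\mathbf J\cdot\nabla\tilde v+\Theta
=\int\mathbf J_1\cdot(\nabla\tilde v-\xi)+(\mathbf J_1\cdot\xi+\Theta_1)+\tilde O(Q^{-K})\,\omega(\tilde v)(1+|\nabla\tilde v|).$$

On each unit cell,

$$\int_{x+[0,1]^d}\omega(\tilde v)\,|\nabla\tilde v-\xi|\lesssim\omega_x^*(\theta_x+\tau).$$

This is immediate if $t_x\le1$. Otherwise, $\tilde v$ is monotone on axis-parallel segments, so $\int\omega(\tilde v)|\partial_i\tilde v|\le4L\omega_x^*$. With (12), we conclude that $\int Y(x,\tilde v)\,dx$ is negligible.

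**Step 4: from the integral to the sum.** We need two bounds, for $j\le K$:

$$|\partial_sY|\lesssim(\tau/\sigma+Q^{-K})\,\omega,\qquad|\nabla_{x,s}^j\partial_sY|\lesssim Q^{-j}\omega . \tag{13}$$

For the first, use $\partial_sY=-\operatorname{div}_x\partial_s\mathbf J+\partial_s\Theta$ and (12). An $x$-derivative of $\partial_s\mathbf J$ falls on $\xi$, on $z$, or on the metric, and $h\le\tau/\sigma$. For the second, differentiate the definition of $Y$. Each derivative gains one of the factors $Q/\sigma$, $h$ or $1/L$, and all three are at most $1/Q$.

Choose a quadrature rule for $[0,1]^d$, with nodes $w\in\{0,\dots,K\}^d$ and weights $c_w$, that is exact on polynomials of degree below $K$. Its error

$$\mathcal R\psi=\sum_wc_w\psi(w)-\int_{[0,1]^d}\psi$$

is at most $C\max_{[0,K]^d}|\nabla^K\psi|$. Since $\sum_w c_w=1$,

$$\sum_xY(x,v_x)-\int Y(x,\tilde v)=\sum_x\mathcal R\big[w\mapsto Y(x+w,\tilde v(x+w))\big].$$

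Replace $\tilde v(x+w)$ by $v_x+w\cdot\xi(x)$. The two values differ by $O(t_x+\tau/\sigma)$, so the integral of $\omega$ between them is $\tilde O(\omega_x^*(\theta_x+\tau))$. By the first bound in (13), the replacement is negligible.

Next, $Y(x,-\infty)=0$. Put $Y_\infty(x)=Y(x,+\infty)$. By the second bound in (13), the derivatives of order $j\le K$ of $Y-Y_\infty\Omega$ are $\tilde O(Q^{-j}\omega)$, and those of $Y_\infty$ are $\tilde O(Q^{-j})$. So the function

$$w\mapsto Y(x+w,\,v_x+w\cdot\xi(x))-Y_\infty(x+w)\,\Omega(v_x)$$

has $K$-th derivatives $\tilde O(Q^{-K}\omega(v_x))$. Its contribution is negligible.

It remains to bound $\sum_x\Omega(v_x)\,\mathcal R[Y_\infty(x+\cdot)]$. We have

$$Y_\infty=\operatorname{div}z-\sum_y\big[\Pi_y(x+\tfrac y2,\infty,0)-\Pi_y(x-\tfrac y2,\infty,0)\big].$$

This has the form $\sum_i[Z_i(x+e_i)-Z_i(x)]$ with $|\nabla^KZ_i|\lesssim Q^{-K}$. For the sum over $y$, write each $y$ as a sum of unit steps. For $\operatorname{div}z$, use the box factor in $k$. Summation by parts then bounds the remaining term by

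$$\tilde O(Q^{-K})\sum_{x,i}|\Omega(v_{x+e_i})-\Omega(v_x)|\lesssim Q^{-K}\sum_x\omega_x^* .$$

Thus $\sum_xY(x,v_x)$ is negligible.

**Step 5: conclusion.** By (10) and (11),

$$\Big|\sum_xY(x,v_x)\Big|\le\frac{CQ^{c_1}}\sigma\Big(D+\sum_x\gamma(x)\omega(v_x)\Big)+\tilde O(Q^{-K})E(v).$$

Fix $c_0\ge\max(4,c_1+1)$. For large $n$ the first coefficient is at most $1$. The theorem now follows from (6) and (8), because $\sigma^2\lesssim1$. ∎

The second theorem shows that a near-optimal surface can be encoded with the finite label set

$$\mathcal L=\big(\tfrac1n\mathbb Z\cap[-H,H]\big)\cup\{\pm\infty\}.$$

We write $|\partial S|$ for Euclidean area.

**Theorem 4.2.** *For every set $S$ with smooth boundary there is an $\mathcal L$-valued labeling $v$ such that*

$$E(v)+\sum_xg_x\Omega(v_x)\le G(S)+\tilde O(\mathcal E),$$

*where $\mathcal E=G(S)-\min G+\big(n^{-2}+(1+\Lambda)h^2\big)|\partial S|$.*

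*Proof.* **Step 1: near-optimality controls the normal.** Apply Lemma 3.2 to $u=k*\mathbf 1_S$. On $\partial S$, put $\xi_\nu=\nu/\beta(x,\nu)\in\Sigma_x$. By Lemma 3.1 and the uniform convexity of $f$,

$$\varphi(x,\nu)-z\cdot\nu=\beta(x,\nu)\big[f(\xi_\nu)-f(\xi)-z\cdot(\xi_\nu-\xi)+\gamma\big]\ge c\big(|\xi_\nu-\xi|^2+\tau^2\big).$$

The integral of the left side over $\partial S$ is $F(S)-(1-C_1\sigma^2h^2)F(u)$. We have $F(u)\le C|\partial S|$ and $G(u)\ge\min G$. Together with (5), this gives

$$\int_{\partial S}\big(|\xi_\nu-\xi|^2+\tau^2\big)\lesssim\mathcal E. \tag{14}$$

**Step 2: a family of parallel surfaces.** Let $X(x)=\mathcal X(\xi(x))$, where $\mathcal X$ is a fixed smooth map equal to $\xi/|\xi|^2$ near all the surfaces $\Sigma_x$. Then $|\nabla X|\le C\tau/\sigma$, and on $\partial S$,

$$|X\cdot\nu-\beta(x,\nu)|\le C|\xi_\nu-\xi|.$$

For $|s|\le H$, the map $\Phi_s(x)=x+sX(x)$ is a diffeomorphism whose derivative is close to the identity. Put $S_s=\Phi_s(S)$ for $|s|\le H$, and $S_s=S_{\pm H}$ for $\pm s>H$.

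Let $q$ be the inward normal velocity of $\partial S_s$. It is zero for $|s|>H$. For $|s|\le H$, the normal at $\Phi_s(x)$ differs from the normal at $x$ by $\tilde O(\tau)$. So (14) gives

$$\int_{\partial S_s}(q-\beta)^2\lesssim\mathcal E\qquad(|s|\le H), \tag{15}$$

where $\beta$ is evaluated at the point and normal of $\partial S_s$.

By the area formula,

$$F(S_s)=\int_{\partial S}\varphi\big(x+sX,\operatorname{cof}(I+s\nabla X)\nu\big),\qquad
\frac d{ds}\int_{S_s}g=-\int_{\partial S}g(x+sX)\,X\cdot\operatorname{cof}(I+s\nabla X)\nu .$$

The first integrand has second $s$-derivative $O((h+|\nabla X|)^2)$. The second is Lipschitz in $s$ with constant $O(\Lambda h^2+h|\nabla X|)$. Hence, by (14),

$$G(S_s)+G(S_{-s})-2G(S)\lesssim\mathcal E .$$

Since $\omega$ is even and has integral $1$,

$$\int\omega(s)\,G(S_s)\,ds\le G(S)+\tilde O(\mathcal E). \tag{16}$$

**Step 3: sampling.** Let $U(x,s)=\mathbf 1_{S_s}(x)$. Its derivative is $(\nu,-q)$ times area on $\partial S_s$ times $ds$. Choose $w$ uniformly in $[-\frac12,\frac12]^d$, and give pixel $x$ the column $U(x+w,\cdot)$.

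This column need not be monotone, but its energy is still defined. In $\Delta$ we use the values of the two columns. The unary terms become $\int(\omega'+g_x\omega)\,U(x+w,s)\,ds$. For a column of the form $\mathbf 1[s<v_x]$, these agree with the original terms.

Averaging over $w$ replaces sums over pixels by integrals. It also replaces $\kappa_y$ by its average over a centered unit cube, which is $(1+O(h^2))\kappa_y$. Bound $(\operatorname{sgn}(p)\Delta)^+$ by the integral, along the edge, of the positive part of $\operatorname{sgn}(p)(y\cdot D_xU+p\,\partial_sU)$. Then apply (3), and integrate the term $\omega'U$ by parts. The expected energy without the data term is at most

$$\int\omega(s)\int_{\partial S_s}\hat f(x,\nu,q)\,ds+\tilde O(\mathcal E),\qquad
\hat f=q+\sum_y\int m_y\big(\operatorname{sgn}(p)(y\cdot\nu-pq)\big)^+dp .$$

The function $\hat f$ is bounded. For $q$ near $\beta$, it equals $qf_Q(x,\nu/q)=qf(x,\nu/q)+O(Q^{-K})$. The smooth function $q\mapsto qf(x,\nu/q)$ has minimum $\varphi(x,\nu)$, attained at $q=\beta$. Therefore

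$$\hat f\le\varphi+C(q-\beta)^2+CQ^{-K}.$$

The levels $|s|>H$ have total weight $O(e^{-Q})$. By (5), the expected data term is $\int\omega(s)\int_{S_s}g\,ds+\tilde O(\mathcal E)$. Combining these facts with (15) and (16), the expected total energy is at most $G(S)+\tilde O(\mathcal E)$.

**Step 4: monotone columns and rounding.** A column that is not non-increasing has an upward jump. So the expected number of such columns is at most

$$\int_{-H}^H\int_{\partial S_s}q^-\,ds\lesssim\mathcal E,$$

by (15) and $q^-\le C(q-\beta)^2$. Replace each of them by the zero column. Each replacement changes the energy by $\tilde O(1)$.

All columns now have the form $\mathbf 1[s<v_x]$ with $v_x\in[-H,H]\cup\{\pm\infty\}$. The expected number of finite labels is at most $\int|\partial_sU|\lesssim|\partial S|$.

Round each finite label to $\lfloor nv_x+t\rfloor/n$, with a common $t$ uniform in $[0,1)$. This rounding is unbiased. We have

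$$\partial_aV_{x,y}=-\int_0^{b-a}\kappa_y(\bar x,a+\tfrac p2,p)\,dp,\qquad
\partial_bV_{x,y}=\int_0^{b-a}\kappa_y(\bar x,b-\tfrac p2,p)\,dp .$$

So every term of the energy has a gradient in its finite labels with Lipschitz constant $\tilde O(1)$. The expected increase is therefore $\tilde O(n^{-2})$ per finite label. Some choice of $w$ and $t$ satisfies the theorem. ∎

## 5. Graph Construction

List $\mathcal L$ as $\ell_0<\dots<\ell_{J+1}$, where $J\lesssim n$. Represent the label $v_x$ by the binary nodes $\mathbf 1[v_x>\ell_j]$, $0\le j\le J$. Infinite edges keep these nodes in order, and t-links implement any function of a single label [11].

Let $A_i$ and $B_j$ be the nodes of two neighboring columns. Then

$$V_{x,y}=\sum_{i,j}\kappa^+_{ij}(1-A_i)B_j+\kappa^-_{ij}A_i(1-B_j). \tag{17}$$

Here $\kappa^\pm_{ij}$ is the integral of $\kappa_y$ over the set where $\pm p>0$ and $(s-\frac p2,s+\frac p2)\in(\ell_i,\ell_{i+1})\times(\ell_j,\ell_{j+1})$. This is a cut function, but it has about $n^2$ edges. We compress it.

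**Lemma 5.1.** *Take at most $2^r$ nodes $A_i$ of one ordered column and at most $2^r$ nodes $B_j$ of another. The term $\sum_{i,j}(1-A_i)B_j$ is exactly the minimum, over auxiliary nodes, of a cut cost with $O((r+1)2^r)$ nodes and edges.*

*Proof.* The chosen nodes encode $a_0=\sum A_i$ and $b_0=\sum B_j$ in unary. The term equals $\frac12(a_0-b_0)^2$ plus functions of $a_0$ alone and of $b_0$ alone. So it suffices to represent $(a_0-b_0)^2$.

Put $R_j=2^{r-j}$. For $0\le j<r$, introduce integers $a_{j+1},b_{j+1}$ subject to

$$a_{j+1}+R_{j+1}\ge\max(a_j,b_j),\qquad b_{j+1}\le\min(a_j,b_j),\qquad|a_{j+1}-b_{j+1}|\le R_{j+1}.$$

Let $t_j=a_{j+1}+R_{j+1}-b_{j+1}$. We claim that

$$(a_0-b_0)^2=\min\Big[\sum_{j<r}\big(R_jt_j-R_{j+1}^2\big)+|a_r-b_r|\Big].$$

Use backward induction. The last term equals $(a_r-b_r)^2$, because $|a_r-b_r|\le1$. Suppose the terms after index $j$ have minimum $(a_{j+1}-b_{j+1})^2=(t_j-R_{j+1})^2$. Adding term $j$ gives $t_j^2$. The least feasible value of $t_j$ is $|a_j-b_j|$, which proves the claim.

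The minimum is attained with equality in the first two constraints, so all variables can be restricted to $[-2^r,2^r]$. Encode them in unary. Each difference constraint takes $O(2^r)$ infinite edges. The linear terms are t-links, and $|a_r-b_r|$ takes $O(2^r)$ unit edges. ∎

**Lemma 5.2.** *There is a function $\tilde V_{x,y}=(1+O(Q^{-K}))V_{x,y}$ on $\mathcal L^2$ that can be represented with $\tilde O(n)$ auxiliary nodes and edges.*

*Proof.* Some cells $(i,j)$ are diagonal, unbounded, or meet the boundary $|p|=R|y|$. Only $\tilde O(n)$ of these have nonzero weight, and we keep their edges. By symmetry it suffices to treat the remaining cells with $i<j$. They form a band $1\le j-i\le j_0$ in the square $1\le i,j<J$.

Partition this band into maximal dyadic squares of side at most $n/Q$. A square of side $2^r$ below the largest allowed size lies within distance $O(2^r)$ of the boundary of the band. So there are $O(J/2^r)$ such squares for each $r$. The total side length of all squares is $O(J\log J+J^2Q/n)\lesssim n$.

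On one square, $\kappa^+_{ij}$ is a positive smooth function of $(\ell_i,\ell_j)$. Its derivatives are bounded by constants times its value, and each argument varies by at most $1/Q$. Taylor's formula in $\ell_j$ gives

$$\kappa^+_{ij}=\kappa_*\Big(1+\sum_{l<K}c_l(i)\,t_j^l+O(Q^{-K})\Big),\qquad t_j\in[0,1],\quad c_l(i)=O(1/Q).$$

Use the identity $ct^l=c^+t^l+c^-(1-t^l)-c^-$. It writes the main part as a sum of at most $2K+1$ products of a function of $i$ and a function of $j$, each with values in $[0,2]$.

Round these functions to $O(\log Q)$ binary digits and expand the products. This writes the weights, up to relative error $O(Q^{-K})$, as a positive combination of $O(\log^2Q)$ indicators of product sets. Apply Lemma 5.1 to each product set. All terms of (17) are non-negative, so the relative error in the weights is also a relative error in $V_{x,y}$. ∎

**Proof of Theorem 2.1.** Let $\tilde E$ be $E$ with $\tilde V$ in place of $V$. Build the graph for

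$$h^{d-1}\Big(\tilde E(v)+\sum_xg_x\Omega(v_x)\Big),$$

assigning the auxiliary nodes of $\tilde V_{x,y}$ to pixel $x$. A cut is decoded as $u_v$. There are $\tilde O(n)$ nodes and edges per pixel, and the range is at most $2Q$.

Return to the original units, and put $\varepsilon_0=n^{-2}+(1+\Lambda)h^2$. There are smooth sets $S$ with $G(S)\to\min G$. Their areas are bounded, because $\min G\le0$ and $|g|\le g_0$. Theorem 4.2 and Lemma 5.2 therefore give

$$\text{minimum cut cost}\le\min G+\tilde O(\varepsilon_0).$$

Conversely, let $v$ be the labeling of a minimum cut. The labeling $v\equiv-\infty$ costs zero, so $h^{d-1}\tilde E(v)\le g_0$. Theorem 4.1 and (4) give

$$\min G\le G(u_v)\le\text{minimum cut cost}+\tilde O(\varepsilon_0).$$

All exponents hidden in $\tilde O$ depend only on $d$. Choose $\alpha$ so small that the corresponding powers of $Q$ are $O(n^{\eta/2})$, and then take $n_0$ large. ∎

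## 6. Optimality

**Proof of Theorem 2.2, part 1.** We may assume that $\varphi_{\mathcal G}$ is finite. By linear programming duality, (1) is the maximum of $\sum_e\phi_e\,y_e\cdot\nu$ over flows $0\le\phi_e\le c_e$ on the $N$-node quotient graph, with divergences prescribed by the $b_i$.

Suppose the piecewise linear function $t\mapsto\varphi_{\mathcal G}(e_1+te_2)$ has a breakpoint at $t>0$. Then two flows with different slopes in $t$ are optimal there. Their difference is a circulation, which decomposes into simple cycles that follow its signs. A small multiple of each cycle can be added to the first flow, so no cycle has positive gain. The total gain is zero, so every cycle has gain zero.

Since the slopes differ, one of these cycles has total displacement $y\in\mathbb Z^d$ with $y_2\ne0$ and $y_1+ty_2=0$. It has at most $N$ edges, so $|y_2|\le Nr$. Hence $t\ge1/(Nr)$.

Thus $\varphi_{\mathcal G}(e_1+te_2)$ is affine on $[0,1/(Nr)]$. By ellipticity, $\varphi(e_1+te_2)$ has second derivative at least $c$ on this interval. Comparing the two functions at the endpoints and the midpoint proves the bound. ∎

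**Proof of Theorem 2.2, part 2.** For homogeneous $\varphi$ the construction is translation invariant. By submodularity, the least optimal labeling of the auxiliary nodes of each pair term is monotone in the two columns. An auxiliary node that has the same value for the all-zero and all-one columns is therefore constant, and we merge it with a terminal. Both constant labelings of the remaining nodes now cost zero, so $\sum_i b_i=0$.

Apply the coarea formula to (1) and minimize over the auxiliary nodes. This gives $\varphi_{\mathcal G}(\nu)=(1+O(Q^{-K}))\inf_wI(w)$, where

$$I(w)=\int\Big[\omega(w(t))+\sum_yV_y\big(w(t),w(t+y\cdot\nu)\big)\Big]dt .$$

The infimum is over non-decreasing $\mathcal L$-valued functions $w$ that equal $\pm\infty$ for large $\pm t$. Let $|\nu|=1$ and $\xi=\nu/\beta(\nu)$. Then $\nabla f(\xi)\cdot\nu=\varphi(\nu)$ and $f(\xi)-\xi\cdot\nabla f(\xi)=0$. In the homogeneous case, $\int\kappa_y\,ds=m_y$.

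For the lower bound, use (7) with this constant $\xi$, drop $D$, and shift the variable $t$ in each term. We get

$$I(w)\ge\sum_y y\cdot\nu\int_0^{y\cdot\xi}m_y\,dp+\int\Big[\omega(s)+\sum_y\big(\Pi_y(s,-\tfrac12)-\Pi_y(s,\tfrac12)\big)\Big]_{s=w(t)}dt .$$

By (2), the first sum is $\varphi(\nu)+O(Q^{-K})$. By (2) and (3), the bracket is $\tilde O(Q^{-K})\,\omega(s)$. Since $\int\omega(w(t))\,dt\le I(w)$, it follows that $I(w)\ge\varphi(\nu)-\tilde O(Q^{-K})$.

For the upper bound, the real-valued function $w(t)=t/\beta(\nu)$ has

$$I(w)=\beta(\nu)f_Q(\xi)=\varphi(\nu)+O(Q^{-K}).$$

Sending its values outside $[-H,H]$ to $\pm\infty$ changes $I$ by $\tilde O(e^{-Q})$. The rounding used in Theorem 4.2 preserves monotonicity and adds $\tilde O(n^{-2})$ on average. ∎

## 7. Consequences

Throughout this section, $\varphi$ is a fixed elliptic metric on the torus and $\eta>0$ is arbitrary.

**Complexity:** For Lipschitz data, take $n=1/h$. Accuracy $\varepsilon$ is then reached by one minimum cut in a graph with $\varepsilon^{-(d+1)/2-o(1)}$ edges. The weights can be rounded and scaled to integers of polynomial size. For such weights, a maximum flow on $m$ edges can be found in randomized time $m^{1+o(1)}$ [10]. Once the weights are tabulated, the optimization therefore takes time $\varepsilon^{-(d+1)/2-o(1)}$.

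**Location of the surface:** Suppose also that a minimizer $S_*$ satisfies $G(S)-G(S_*)\ge c\,|S\triangle S_*|^2$ for all $S$. The coarea formula and Jensen's inequality give

$$\|u-\mathbf 1_{S_*}\|_{L^1}=O(h^{1-\eta}).$$

The computed segmentation is thus accurate almost to one pixel on average.

**Rough data:** If $g$ is only bounded, first mollify it at scale $h$. This changes $G(u)$ by $O(h)\int|Du|$ and gives $\Lambda=O(1/h)$. With $n=\lceil h^{-1/2}\rceil$, the energy error is $O(h^{1-\eta})$.

**Total variation denoising:** Let $I_0$ be a Lipschitz image with values in $[0,1]$, and let $u^*$ minimize $F(u)+\frac12\int(u-I_0)^2$. For $t\in[0,1]$, let $G_t$ be the functional with $g=t-I_0$. Let $u_t$ be its decoded minimum cut for $n=1/h$, and put $u=\int_0^1u_t\,dt$.

Up to the constant $\frac12\int I_0^2$, the energy of $u^*$ is at least $\int_0^1\min G_t\,dt$, by the coarea formula. The energy of $u$ is at most $\int_0^1G_t(u_t)\,dt$, by convexity of $F$ and the pointwise inequality $u^2/2\le\int_0^1t\,u_t\,dt$. Theorem 2.1 and strong convexity then give

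$$\|u-u^*\|_{L^2}=O(h^{1-\eta}).$$

**Limitations:** Our lower bound concerns periodic graphs, and we do not claim it for aperiodic ones. The rates require a smooth elliptic metric. Every homogeneous convex metric is a uniform limit of such metrics and can therefore be approximated, but we do not obtain the same rate for it.
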